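# A secretary problem with adversarially missing observations

Claude

*Autonomous unpublished manuscript*

**Abstract** An employer views $N$ applicants in random order and wishes to hire the best of those who are available. She notices when an applicant is unavailable, but can only rank the available ones. When applicants are available independently with a fixed probability, her optimal probability of success tends to $1/e$. We find its sharp asymptotics in the worst case, where an adversary chooses the unavailable applicants after the order has been drawn, without seeing the employer's decisions. Two versions are considered. In the first, at most $m$ applicants are removed. For $m\to\infty$ and $m=o(N)$, the value is asymptotic to $1/\big(2\sqrt{m\log\min\{m,N/m\}}\big)$. For $m\sim qN$ with $q>0$, it is asymptotic to an explicit multiple of $N^{-1/2}$. Forcing the adversary to act online multiplies these expressions by $\sqrt2$. If the employer can also rank the unavailable applicants, then the logarithm disappears. In the second version, each applicant is independently protected with probability $p$, and an adversary who sees the whole sequence may remove any of the others. As first $N\to\infty$ and then $p\to0$, the value is asymptotic to $\sqrt{2p/\pi}/\log(1/p)$.

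*2020 Mathematics Subject Classification:* 60G40; 62L15; 60C05.

*Key words and phrases:* secretary problem, missing observations, minimax stopping, longest increasing subsequence, convex hull.

## 1. Introduction

We study two best choice problems in which the availability of an applicant may depend on both his quality and his position. An employer (she) faces $N$ applicants (he), where $N$ is known. Their scores $U_1,\dots,U_N$ are independent and uniform on $[0,1]$, and a smaller score is better. A *mechanism* removes some of the applicants, and the rest are *available*. The employer sees whether the current applicant is available and, if so, his rank among the available applicants so far. She may hire one available applicant, without recall, and wins if he is the best of all the available applicants.

Both sides may randomize. The mechanism sees neither the employer's randomization nor her decisions. An *offline* mechanism may use all the scores, while an *online* mechanism must decide on applicant $i$ using only $U_1,\dots,U_i$. For example, $m$ rival employers who have priority, each hire at most one applicant, and do not react to our employer form an online mechanism. The *value* is the largest probability of winning that the employer can guarantee against every admissible mechanism.

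Gilbert and Mosteller [6] treat the classical problem, in which nobody is removed. Smith [19] lets applicants refuse offers at random. Tamaki [21], [23] takes the best available applicant as the goal, assuming that unavailable applicants can still be ranked or measured. Ramsey [16] considers the information structure used here, in which they cannot. In his model each applicant is independently available with probability $p$, and the probability of hiring the best available applicant tends to $1/e$ for every $p$.

Ramsey notes that this independence amounts to assuming that the preferences of other employers are unrelated to those of our employer, and he points to games with priority as a direction for research. Two-player games in which the second player misses the applicant hired by the first are studied by Ramsey [15], [17]. Even there, the optimal response can depend on the history. Karlin and Lei [11] derive equilibria for several ranked employers, and Tamaki [22] lets the probability of refusal depend on rank. If availability depends on quality but not on position, then the available applicants still appear in random order, as in the $1/e$ law of Bruss [3]. The difficulty here comes from dependence on both.

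In their survey of random-order models, Gupta and Singla [10] ask what happens when an adversary may make a small number of changes *after* the order has been drawn. In the Byzantine model of Bradac *et al.* [2], the adversary places some items and the others then arrive at random times. Kesselheim *et al.* [12] consider non-uniform orders. Our first model answers the question of Gupta and Singla for deletions, with the best remaining applicant as the goal.

In Model One at most $m<N$ applicants are removed. Let $\kappa=2$ for offline mechanisms and $\kappa=\sqrt2$ for online mechanisms. We prove that, as $m\to\infty$, the value is asymptotic to

$$\frac1{\kappa\sqrt{m\log\min\{m,N/m\}}}\quad\text{if } \frac mN\to0,\qquad\qquad \frac1{\kappa\,\varphi(q)\sqrt N}\quad\text{if } \frac mN\to q>0 .$$

The function $\varphi$ is explicit and equals 1 for $q\ge1/2$. If unavailable applicants can be ranked, as in Tamaki's model, then the value is asymptotic to $1/(\kappa\sqrt m)$. So for $m=o(N)$, the fact that the observations are missing costs an unbounded factor.

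In Model Two each applicant is independently protected with probability $p$, and an offline mechanism may remove any unprotected applicants. As first $N\to\infty$ and then $p\to0$, the value is asymptotic to $\sqrt{2p/\pi}/\log(1/p)$. In both models the upper bound comes from a single mechanism, so it holds even if the employer knows the mechanism.

The proofs build on several known ideas. Cutting off an improving sequence at a random point is the standard way to defeat an employer when the order is arbitrary. The constants $2$ and $\sqrt2$ come from the theory of monotone subsequences [13], [18], [24]. The function $\varphi$ was found by Basu *et al.* [1] for longest increasing paths under an area constraint. The main new step is Lemma 2.2, which hides the end of an improving sequence even when almost none of its members could itself be made the best available applicant.

Section 2 solves Model One and compares the two information structures. Section 3 solves Model Two. Section 4 gives some open problems.

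## 2. Model One

Suppose that at most $m<N$ applicants may be removed, where $m$ is known. Denote the value by $v(N,m)$. The offline case ($\kappa=2$) and the online case ($\kappa=\sqrt2$) are treated together.

An available applicant who is better than all the earlier available applicants is called a *candidate*. The employer wins exactly when she hires the last candidate. Throughout, $c$ denotes a positive constant that may depend on fixed parameters such as $\varepsilon,\delta,q$ and may change from line to line.

### 2.1. Chains and Boxes

A *chain* is a set of applicants, each better than the earlier ones in the set. Let $L_n$ be the length of a longest chain among $n$ independent uniform scores. We use the following known facts.

**F1** $L_n/\sqrt n\to2$ in probability and in mean (Logan and Shepp [13], Vershik and Kerov [24]).

**F2** For each $\delta>0$ and all large $n$, $\mathbf P(L_n>(2+\delta)\sqrt n)\le e^{-c\sqrt n}$. This follows from F1 and the concentration inequality of Talagrand [20, Section 7.1].

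**F3** There are rules that select a chain online from $n$ independent uniform scores, with expected length asymptotic to $\sqrt{2n}$ (Samuels and Steele [18]).

We also use Chernoff bounds and the standard inequality

$$\mathbf P\Big(\sum X_b\le\sum\mathbf EX_b-s\Big)\le\exp\Big(-\frac{s^2}{2\sum\mathbf EX_b^2}\Big),\qquad s>0,\tag{1}$$

for independent non-negative $X_b$. It follows from $e^{-x}\le1-x+x^2/2$ for $x\ge0$.

A *box* is the product of a window of $n$ consecutive positions and an interval of scores of length $d$. Its *area* $nd$ is the expected number of applicants in it. Given which applicants lie in a fixed box, their scores are independent and uniform on its interval.

**LEMMA 2.1** *Fix $\delta>0$ and let the integer $Q$ tend to infinity. With probability tending to 1, uniformly in $N$, the following holds for all boxes with scores at most $Q^4/N$: a box of area $A$ contains no chain longer than $(2+\delta)\sqrt A+\log^3Q$.*

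**PROOF** Round the interval outwards to multiples of $1/N$. Write the window as $(s,t]$ and round its ends outwards to multiples of $\lceil N/Q^4\rceil$, or to $N$. This adds at most $2N/Q^4$ positions, so the area grows by at most 4. There are at most $(Q^4+1)^4$ rounded boxes.

Choose $\delta'>0$ with $(2+\delta')\sqrt{1+\delta'}\le2+\delta$. A rounded box of area $A'$ contains more than $n'=\lceil(1+\delta')A'+\log^4Q\rceil$ applicants with probability at most $e^{-c\log^4Q}$. Otherwise, by F2, it contains a chain longer than $(2+\delta')\sqrt{n'}$ with probability at most $e^{-c\log^2Q}$. Since $(2+\delta')\sqrt{n'}\le(2+\delta)\sqrt A+O(\log^2Q)$, a union bound completes the proof. ■

### 2.2. Concealing the Last Candidate

A *staircase* with floor $h$ consists of $B$ boxes $J_b\times I_b$, each of area $K^2$. The windows $J_1,\dots,J_B$ are disjoint and run from left to right. The intervals $I_1,\dots,I_B$ are disjoint, exclude their upper ends, run from larger to smaller scores and lie in $[h,1]$. Write $n_b=|J_b|$, $d_b=|I_b|$ and $D=\sum d_b$.

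The *ceiling* $c_i$ at position $i$ is the upper end of $I_b$, where $J_b$ is the first window that ends at or after $i$. If there is no such window, then $c_i=h$. Thus $c_i$ is non-increasing in $i$.

The mechanism below shows the employer a long chain running through the staircase. It ends the chain with an applicant whose score is below the floor, treating him as if he had a fictitious score in the staircase.

**LEMMA 2.2** *For each $\varepsilon\in(0,1)$ there exist $K,\gamma>0$ with the following property. For every staircase with $h>0$ there is a mechanism, offline for $\kappa=2$ and online for $\kappa=\sqrt2$, which only removes applicants with $U_i<c_i$, and against which every strategy wins with probability at most*

$$\frac1{(\kappa-\varepsilon)KB}+\exp\Big(-\gamma\min\Big\{B,\frac{hB^2}D\Big\}\Big).\tag{2}$$

**PROOF** The number of applicants in a box has mean $K^2$ and variance at most $K^2$. In the offline case, select a longest chain in each box, breaking ties by a fixed rule. In the online case, apply F3 to the first $\lfloor K^2-K^{3/2}\rfloor$ applicants in each box. By F1 or F3, we may fix $K\ge1$ so that the expected number selected in each box is at least $(\kappa-\varepsilon/2)K$.

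For a vector of scores $u$, let $C(u)$ be the set of all selected positions, and put

$$\mathcal A(u)=C(u)\cup\{i:u_i\ge c_i\}.$$

Each member of $C(u)$ is better than all the earlier members of $\mathcal A(u)$. All members of $\mathcal A(u)$ have scores at least $h$. The *reference history* of $u$ is what the employer would see if the scores were $u$ and the available set were $\mathcal A(u)$.

Let $u^{i,z}$ be $u$ with its $i$-th coordinate replaced by $z$. With $|\cdot|$ denoting Lebesgue measure, define

$$S_i(u)=\{z:i\in C(u^{i,z})\},\qquad \omega_i=\mathbf 1\{U_i<h\}\,|S_i(U)|,\qquad W_0=h(\kappa-\varepsilon)KB .$$

Draw $\Theta$ uniformly from $(0,W_0)$, and let $\sigma$ be the first $i$ with $\omega_1+\dots+\omega_i\ge\Theta$. If there is none, put $\sigma=\infty$ and let the available set be $\mathcal A(U)$. Otherwise, draw $\zeta$ uniformly from $S_\sigma(U)$ and put $X=U^{\sigma,\zeta}$. An applicant $i\le\sigma$ is then available if and only if $i\in\mathcal A(X)$. An applicant $i>\sigma$ is available if and only if $U_i\ge h$.

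Applicant $\sigma$ is available, and only applicants with $U_i<c_i$ are removed. In the online case, $\omega_i$ depends only on $U_1,\dots,U_i$, and $\mathcal A(X)$ agrees with $\mathcal A(U)$ before $\sigma$. Hence in that case the mechanism is online.

Suppose $\sigma<\infty$. Applicant $\sigma$ is the best available applicant, as no other available applicant has a score below $h$. He is a candidate under both his true score and the score $\zeta$. So, up to and including position $\sigma$, the employer sees exactly the reference history of $X$.

It suffices to consider deterministic strategies. Let $\tau(u)$ be the position at which such a strategy stops on the reference history of $u$. On $\{\sigma=i\}$, the strategy wins only if $\tau(X)=i$. We have $\mathbf P(\sigma=i\mid U)\le\omega_i/W_0$, and $\zeta$ then has density $1/|S_i(U)|$ on $S_i(U)$. Therefore

$$\mathbf P(\sigma=i,\ \tau(X)=i)\le\frac1{W_0}\mathbf E\Big[\mathbf 1\{U_i<h\}\int_0^1\mathbf 1\{\tau(U^{i,z})=i\}\,dz\Big]=\frac h{W_0}\mathbf P(\tau(U)=i).$$

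The equality holds because the integral does not depend on $U_i$. Summing over $i$ gives the first term of (2).

It remains to bound $\mathbf P(\sigma=\infty)\le\mathbf P(\sum\omega_i<W_0)$. Since $\mathbf E\omega_i=h\,\mathbf P(i\in C(U))$, we have $\mathbf E\sum\omega_i\ge W_0+\varepsilon hKB/2$. The sums $W_b=\sum_{i\in J_b}\omega_i$, $1\le b\le B$, are independent. Each is at most $d_b$ times a $\mathrm{Bin}(n_b,h)$ variable, so $\mathbf EW_b^2\le K^2hd_b+K^4h^2$. By (1),

$$\mathbf P(\sigma=\infty)\le\exp\Big(-\frac{\varepsilon^2hB^2}{8(D+K^2hB)}\Big).$$

This gives (2) with $\gamma=\varepsilon^2/(16K^2)$. ■

**Note:** The lemma remains true if the sequence also contains applicants with fixed scores $u_i\ge c_i$, who are not counted in the windows. They always belong to $\mathcal A(u)$ and are never removed, so the proof is unchanged. This is used in Section 3.

### 2.3. The Number of Candidates

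Next, we bound the number of candidates that $m$ removals can create. The argument for the online case is a Lagrangian form of the bounds of Bruss and Robertson [4] and Gnedin [7].

**LEMMA 2.3** *Let $m\to\infty$, and let the integers $N>n_0\ge0$ and the numbers $\alpha>0$, $\beta\ge0$ depend on $m$. Put*

$$\lambda(i)=\alpha+\beta i,\qquad \Psi=\alpha+\beta m+\sum_{i=n_0+1}^N\frac1{\lambda(i)} .$$

*Suppose that $\beta/\alpha\to0$, $\lambda(N)\le m^2\lambda(n_0)$, $N\le m^2(n_0+1)$ and $\Psi\ge m^{1/3}$. Let $R$ be the number of candidates after position $n_0$. Then for each $\varepsilon>0$, $\mathbf P(R\le(1+\varepsilon)\kappa\Psi/2)\to1$, uniformly over the admissible mechanisms.*

**PROOF** Fix a small $\delta>0$. Let $t_0=n_0$, and let $t_j$ be the largest integer $t\le N$ with $\lambda(t)\le(1+\delta)\lambda(t_{j-1})$, stopping when $t_J=N$. For large $m$, each step except the last multiplies $\lambda$ by at least $1+\delta/2$. Hence $J=O(\log m)$.

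Window 0 consists of the first $n_0$ positions. For $j\ge1$, window $j$ is $(t_{j-1},t_j]$ and has size $n_j$. Let $Y_i$ be the best available score among the first $i$ applicants, with $Y_i=1$ if there is none. Put $y_j=Y_{t_j}$, $d_j=y_{j-1}-y_j$ and $\lambda_j=\lambda(t_{j-1})$.

Every applicant in window $j$ with a score below $y_j$ has been removed. Define

$$\xi_j=\sup_{0\le y\le1}\big[(1-\delta)n_jy-\#\{i\text{ in window }j:U_i<y\}\big]\ge0 .$$

If $\xi_j>s+1$, then for some integer $k$ with $s<k\le n_j$ the window has fewer than $(1-\delta)k$ scores below $k/n_j$. This has probability at most $\sum_{k>s}e^{-\delta^2k/2}$. So $\mathbf E\xi_j$ is bounded, and $\sum\xi_j\le\delta m$ with probability tending to 1. On this event, counting the removals gives $(1-\delta)\sum_{j=0}^Jn_jy_j\le(1+\delta)m$.

Summation by parts gives $\sum_{j=1}^Jt_{j-1}d_j\le\sum_{j=0}^Jn_jy_j$. Also, $\sum d_j\le1$, and $1/\lambda_j\le(1+\delta)/\lambda(i)$ for $i$ in window $j$. It follows that

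$$\Gamma:=\sum_{j=1}^J\Big(\frac{n_j}{\lambda_j}+\lambda_jd_j\Big)\le\frac{1+\delta}{1-\delta}\,\Psi .\tag{3}$$

Suppose the mechanism is offline. With probability tending to 1, $y_0\le m^4/N$. This is trivial for $N\le m^4$. Otherwise $n_0\ge N/(2m^2)$, so the number of scores below $m^4/N$ in window 0 is binomial with mean at least $m^2/2$, and exceeds $m$ with probability tending to 1. The candidates in window $j$ form a chain with scores in $[y_j,y_{j-1}]$. By Lemma 2.1 with $Q=m$,

$$R\le(2+\delta)\sum_{j=1}^J\sqrt{n_jd_j}+O(\log^4m)\le(1+\delta/2)\Gamma+O(\log^4m).$$

Now suppose the mechanism is online. For $i$ in window $j\ge1$, let

$$\eta_i=\mathbf 1\{U_i<Y_{i-1}\}\Big(1-\frac{\lambda_j(Y_{i-1}-U_i)}{\sqrt2}\Big)^+ .$$

Then

$$\mathbf 1\{i\text{ is a candidate}\}\le\eta_i+\lambda_j(Y_{i-1}-Y_i)/\sqrt2 .\tag{4}$$

Given the earlier scores and the mechanism's randomization, $U_i$ is uniform. So $\eta_i$ has conditional mean at most $1/(\sqrt2\lambda_j)$. Since $0\le\eta_i\le1$, the martingale obtained by centering the $\eta_i$ has variance $O(\Psi)$. Summing (4) and using Chebyshev's inequality gives $R\le\Gamma/\sqrt2+\delta\Psi$ with probability tending to 1.

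In both cases, the lemma follows from (3) by taking $\delta$ small. ■

### 2.4. The Value and Form of a Near-Optimal Strategy

For $0<q<1/2$, define $a>0$ and $\varphi(q)$ by

$$q=a(1+a)\log(1+1/a)-a,\qquad\varphi(q)=\sqrt{a(1+a)}\,\log(1+1/a).\tag{5}$$

The right side of the first equation equals $\int_0^1\frac{a(1-t)}{a+t}\,dt$, which increases from 0 to $1/2$. Hence $a$ is unique. For $q\ge1/2$, put $\varphi(q)=1$. The following is the main theorem of this section.

**THEOREM 2.4 (VALUE OF MODEL ONE)** *Let $m\to\infty$ with $m<N$ and $m/N\to q\in[0,1]$.*

- *If $q=0$, put $M=\min\{m,N/m\}$, $\ell=\log M$, $\Phi=\sqrt{m\ell}$ and $n_0=\lfloor N/(m\ell)\rfloor$.*
- *If $q>0$, put $\Phi=\varphi(q)\sqrt N$ and $n_0=0$.*

**1** *The value satisfies $v(N,m)\sim1/(\kappa\Phi)$.*

**2** *For fixed $\varepsilon>0$, the following strategy guarantees $(1-o(1))/((1+\varepsilon)\kappa\Phi)$. Draw $k$ uniformly from $\{1,\dots,\lceil(1+\varepsilon)\kappa\Phi\rceil\}$ and hire the $k$-th candidate after position $n_0$.*

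**PROOF** We first prove Part 2. The best available applicant is one of the $m+1$ best applicants. So he is among the first $n_0$ with probability at most $(m+1)n_0/N\to0$. Since $k$ is independent of the candidates, it suffices to apply Lemma 2.3 with $\Psi\le(2+o(1))\Phi$.

For $q=0$, take $\alpha=\sqrt{m/\ell}$ and $\beta=\sqrt{\ell/m}$. Then $\alpha=o(\Phi)$ and $\beta m=\Phi$. Since $n_0+m/\ell\ge\max\{N/m,m\}/\ell$, we have $\lambda(N)/\lambda(n_0)\le2M\ell$. Thus

$$\sum_{i>n_0}1/\lambda(i)\le\beta^{-1}\log(2M\ell)\sim\Phi .$$

For $0<q<1/2$, take $\lambda(i)=(aN+i)/\sqrt{a(1+a)N}$. By (5), both $\alpha+\beta m$ and $\sum1/\lambda(i)$ are asymptotic to $\Phi$. For $q\ge1/2$, take $\lambda(i)=\sqrt N$, so that $\Psi=2\Phi$. In each case the hypotheses of Lemma 2.3 hold for large $m$. This proves Part 2 and the lower bound in Part 1.

For the upper bound, put $w_i=\sqrt{m/\ell}\,/(i+N/M)$ when $q=0$, and $w_i=1/\lambda(i)$ when $q>0$. Comparing sums with integrals, and using (5) when $0<q<1/2$, gives

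$$\sum_{i=1}^Nw_i\sim\Phi,\qquad\sum_{i=1}^Nw_i^2\le1+o(1),\qquad\sum_{i=1}^Niw_i^2\le(1+o(1))m,\qquad\max_iw_i\to0 .\tag{6}$$

For $q=0$ we have, more precisely, $\sum w_i^2\le mM/(\ell N)\le1/\ell$.

Fix $\varepsilon\in(0,1/4)$ and take $K$ from Lemma 2.2. Going from left to right, close a window as soon as the sum of $(1-2\varepsilon)w_i$ over it reaches $K$, and discard the remainder. This gives $B\sim(1-2\varepsilon)\Phi/K$ windows. Put $d_b=K^2/n_b$. By the Cauchy–Schwarz inequality and $(1-2\varepsilon)^2\le1-3\varepsilon$,

$$d_b\le(1-3\varepsilon)\sum_{i\in J_b}w_i^2 .$$

Stack intervals of lengths $d_B,\dots,d_1$ on the floor $h=\varepsilon m/N$. By (6), $h+D\le1$ for large $m$, so this is a staircase.

Let $e_b$ be the last position of $J_b$. Since $d_be_b=d_b(e_b-n_b)+K^2$, for large $m$ we have

$$\sum_ic_i=hN+\sum_bd_be_b\le\varepsilon m+(1-3\varepsilon)\sum_iiw_i^2+K^2B\le(1-\varepsilon)m .$$

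Hence the mechanism of Lemma 2.2 removes more than $m$ applicants with probability at most $e^{-cm}$. Stop it after its $m$-th removal. This makes it admissible, preserves the online property and adds at most $e^{-cm}$ to (2).

Finally, we bound the exponent in (2). We have $B\ge c\sqrt m$. If $q>0$, then $hB^2/D\ge cm$. If $q=0$, then

$$hB^2/D\ge c\,m\ell^2/M\ge c\log^2m,$$

because $m/M\ge1$, and either $\ell\ge\frac12\log m$ or $m/M\ge\sqrt m$. The exponential terms are therefore $o(1/\Phi)$, and

$$v(N,m)\le\frac{1+o(1)}{(\kappa-\varepsilon)(1-2\varepsilon)\Phi}.$$

Letting $\varepsilon\to0$ completes the proof. ■

### 2.5. When Unavailable Applicants Can Be Ranked

The logarithm in Theorem 2.4 arises because the employer cannot tell how many missing applicants are better than the current candidate.

**THEOREM 2.5** *Suppose that the employer also sees the rank of each applicant among all the applicants so far, available or not. As $m\to\infty$ with $m<N$, the value is asymptotic to $1/(\kappa\sqrt m)$. The same holds if she sees all the scores so far.*

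**PROOF** Fix $\varepsilon\in(0,1/4)$. For the upper bound, let her see the scores. Build a staircase as above, with $w_i=\sqrt m/N$ and floor 0. Then $B\sim(1-2\varepsilon)\sqrt m/K$ and $D\le(1-3\varepsilon)m/N$. Outside an event of probability at most $e^{-c\sqrt m}$, at most $m$ scores lie below $D$ and, by (1), the chain $C(U)$ has at least $k_0=\lfloor(\kappa-\varepsilon)KB\rfloor$ members.

The mechanism draws $k$ uniformly from $\{1,\dots,k_0\}$. It removes all the applicants with scores below $D$ except the first $k$ members of $C(U)$, stopping after $m$ removals. Fix $U$ outside the exceptional event. The history up to the $k$-th member is the same for all draws $k'\ge k$. Hence a deterministic strategy wins for at most one draw, and the value is at most $1/k_0+e^{-c\sqrt m}$.

For the lower bound, let $\rho_i$ be the rank of applicant $i$ among the first $i$. Call him *eligible* if

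$$i>N/m^2\quad\text{and}\quad\rho_i\le(1+\varepsilon)mi/N+\log^2m .$$

Given $U_i=u$, the variable $\rho_i-1$ is $\mathrm{Bin}(i-1,u)$. So the expected number of ineligible applicants with scores at most $(1+\varepsilon/2)m/N$ is at most $2/m+2me^{-c\log^2m}$. With probability tending to 1, the $m+1$ best scores all lie in this range. Thus the best available applicant is eligible with probability tending to 1.

We now count the eligible candidates. Since $\rho_i$ is uniform on $\{1,\dots,i\}$, the expected number of eligible applicants with $i\le Nm^{-2/3}$ is $O(m^{1/3})$. Put $y^*=\min\{1,(1+3\varepsilon)m/N\}$. For $i>Nm^{-2/3}$, the probability that $i$ is eligible and $U_i>y^*$ is at most

$$\int_{m/N}^\infty e^{-ciu}\,du\le e^{-cm^{1/3}}/(ci).$$

The sum of these bounds tends to 0.

It remains to count the candidates with scores below $y^*$. With probability tending to 1, there are at most $(\kappa+O(\varepsilon))\sqrt m$ of them. In the offline case this follows from Lemma 2.1. In the online case, repeat the argument based on (4) with one window, $\lambda_1=N/\sqrt m$ and $Y_i$ replaced by $\min\{Y_i,y^*\}$. It gives the bound $(N/\lambda_1+\lambda_1y^*)/\sqrt2+o(\sqrt m)$.

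The employer hires the eligible candidate with a uniformly drawn index, as in Theorem 2.4. Letting $\varepsilon\to0$ proves both bounds. ■

### 2.6. Numerical Results

Table 1 evaluates the limits above when $m\sim qN$.

| $a$ | $q$ | $\lim\sqrt N\,v$, offline | $\lim\sqrt N\,v$, online | $\varphi(q)/\sqrt q$ |
|---|---|---|---|---|
| 0.01 | 0.0366 | 1.078 | 1.525 | 2.424 |
| 0.1 | 0.1638 | 0.629 | 0.889 | 1.965 |
| 1 | 0.3863 | 0.510 | 0.721 | 1.577 |
| $\infty$ | 0.5 | 0.500 | 0.707 | 1.414 |

Table 1: Asymptotic values of Model One. The last column is the factor gained when unavailable applicants can be ranked.

## 3. Model Two

Now suppose that each applicant is *protected* with a known probability $p$, independently of everything else. An offline mechanism sees the scores and the protected set, and may remove any of the unprotected applicants. The employer is not told who is protected, and she loses if nobody is available. The second model of Ramsey [16] corresponds to the mechanism that removes all the unprotected applicants.

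Denote the value by $v_p(N)$. In this section, $\ell=\log(1/p)$.

### 3.1. The Convex Hull of the Protected Applicants

Represent applicant $i$ by the point $(i/N,\,pNU_i)$. Let $(T_0,H_0)$ be the lowest protected point. Let $(T_1,H_1),(T_2,H_2),\dots$ be the successive vertices to its left on the lower convex hull of the protected points. Thus $T_k$ decreases and $H_k$ increases. Put

$$A_k=(T_k-T_{k+1})(H_{k+1}-H_k),\qquad Z_n=2\sum_{k=0}^{n-1}\sqrt{A_k}.$$

As $N\to\infty$, the protected points converge in distribution to a Poisson process of unit intensity on $(0,1)\times(0,\infty)$. For fixed $n$, the first $n+1$ vertices also converge in distribution. Indeed, in the limit they are determined by the points in a bounded region, and ties and collinear triples have probability zero.

The next lemma concerns this limit. Its proof explores the hull with a rotating line, as in Groeneboom [8], [9] and Nagaev [14].

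**LEMMA 3.1** *The vertices of the limiting Poisson process have the following properties.*

**1** *$Z_n/n\to\frac32\sqrt{\pi/2}$ in probability. Also, $\mathbf P(Z_n\le c_0n)\le e^{-cn}$ for some $c_0>0$.*

**2** *Fix $\theta,\delta>0$ and let $n=\lfloor2\theta\ell/3\rfloor$. As $p\to0$, outside an event of probability $O(p^c)$, we have $T_n<p^{\theta-\delta}$ and $H_n<p^{-\theta-\delta}H_0$.*

**PROOF** The variable $T_0$ is uniform and $H_0$ is exponential with mean 1. Let $b_k$ be the intercept on the vertical axis of the line through vertices $k$ and $k+1$, and put $b_{-1}=H_0$.

Vertex $k+1$ is found by turning the segment from vertex $k$ to $(0,b_{k-1})$ upwards about vertex $k$, until it meets a point of the process. The triangle swept out was previously unexplored. So, given the past, its area $E_k=T_k(b_k-b_{k-1})/2$ is exponential with mean 1. The ratio $V_k=T_{k+1}/T_k$ is independent of $E_k$ and the past, and has density $2(1-v)$ on $(0,1)$.

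Let $G_k=T_k(b_k-H_k)/2$. Similar triangles give $b_k-H_{k+1}=V_k(b_k-H_k)$. Hence

$$G_0=E_0,\qquad G_{k+1}=V_k^2G_k+E_{k+1},\qquad A_k=2G_k(1-V_k)^2 .\tag{7}$$

Extend the independent pairs $(E_k,V_k)$ to negative $k$, and put

$$G_k^*=E_k+V_{k-1}^2E_{k-1}+V_{k-1}^2V_{k-2}^2E_{k-2}+\cdots .$$

The sequence $(G_k^*,V_k)$ is stationary and ergodic, and $G_k^*-G_k\to0$ almost surely. The law of $G^*_k$ is the unique law preserved by the recursion in (7).

To identify this law, let $G=X_1X_2^2$, where $X_1$ and $X_2$ are independent with densities $xe^{-x}$ on $(0,\infty)$ and $3x^2$ on $(0,1)$, respectively. Then

$$\frac{\mathbf EG^j}{j!}=\frac{3(j+1)}{2j+3},\qquad\mathbf EV_0^{2j}=\frac1{(j+1)(2j+1)} .$$

Taking $G$ independent of $V_0$ and $E_1$, we obtain

$$\frac{\mathbf E(V_0^2G+E_1)^r}{r!}=\sum_{j=0}^r\frac3{(2j+1)(2j+3)}=\frac{3(r+1)}{2r+3}=\frac{\mathbf EG^r}{r!}.$$

These moments determine the law, so $G_k^*$ is distributed as $G$. Now $\mathbf E\sqrt G=9\sqrt\pi/16$ and $\mathbf E(1-V_k)=2/3$, and $V_k$ is independent of $G_k^*$. By the ergodic theorem,

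$$\frac{Z_n}n\to2\sqrt2\cdot\frac{9\sqrt\pi}{16}\cdot\frac23=\frac32\sqrt{\frac\pi2}.$$

The tail bound in Part 1 follows from (1), since $A_k\ge2E_k(1-V_k)^2$ and these lower bounds are independent and identically distributed.

For Part 2, note that $-\log V_k$ has mean $3/2$ and a finite moment generating function near 0. So, outside an event of probability $O(p^c)$,

$$p^{\theta+\delta/4}\le T_n/T_0\le p^{\theta-\delta/4},\qquad\min\{T_0,H_0\}\ge p^{\delta/4},\qquad\sum_{k<n}E_k\le2n .$$

This gives the bound on $T_n$. For small $p$ it also gives

$$H_n\le b_{n-1}=H_0+2\sum_{k<n}E_k/T_k\le H_0+4np^{-\theta-\delta/2}<p^{-\theta-\delta}H_0 .\qquad ■$$

### 3.2. The Value and Form of a Near-Optimal Strategy

**THEOREM 3.2 (VALUE OF MODEL TWO)** *Let $\Lambda=\sqrt{\pi/(2p)}\,\log(1/p)$.*

**1** *As $p\to0$, both $\liminf_{N\to\infty}v_p(N)$ and $\limsup_{N\to\infty}v_p(N)$ are asymptotic to*

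$$\frac1\Lambda=\frac{\sqrt{2p/\pi}}{\log(1/p)} .$$

**2** *For fixed $\varepsilon\in(0,1/4)$, the following strategy guarantees $(1-o(1))/((1+\varepsilon)^3\Lambda)$, as first $N\to\infty$ and then $p\to0$. Draw $k$ uniformly from $\{1,\dots,\lceil(1+\varepsilon)^3\Lambda\rceil\}$ and hire the $k$-th candidate after position $\lfloor Np/\ell\rfloor$.*

**PROOF** Call an event *likely* if its probability tends to 1, uniformly over mechanisms, as first $N\to\infty$ and then $p\to0$.

We begin with Part 2. The best available applicant is at least as good as every protected applicant. The expected number of applicants with this property is at most $1/p$, and their positions are uniformly random. So the probability that one of them is among the first $Np/\ell$ is at most $1/\ell$.

Apply Lemma 3.1 with $\theta=1+\varepsilon$ and $\delta=\varepsilon/2$. It is likely that $T_n<p/\ell$ and $H_n<p^{-2}$. It therefore suffices to bound the number $R$ of candidates after position $NT_n$.

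Let $y_k$ be the best rescaled available score up to and including position $NT_k$. Vertex $k$ is protected, so $y_k\le H_k$. Write $\Delta_k=T_k-T_{k+1}$. The candidates in $(NT_{k+1},NT_k]$ form a chain in a box of area $\Delta_k(y_{k+1}-y_k)/p$. Those after $NT_0$ form a chain in a box of area at most $H_0/p$. These boxes only involve scores below $p^{-3}/N$. By Lemma 2.1 with $Q=\lceil1/p\rceil$, it is likely that

$$R\le\frac{1+\varepsilon}{\sqrt p}\Big[2\sqrt{H_0}+2\sum_{k<n}\sqrt{\Delta_k(y_{k+1}-y_k)}\Big]+O(\ell^4).\tag{8}$$

Put $\lambda_k=\sqrt{\Delta_k/(H_{k+1}-H_k)}$. By convexity, $\lambda_k$ is non-increasing in $k$. We have

$$2\sqrt{\Delta_k(y_{k+1}-y_k)}\le\frac{\Delta_k}{\lambda_k}+\lambda_k(y_{k+1}-y_k)=\sqrt{A_k}+\lambda_k(y_{k+1}-y_k).$$

Summation by parts and $0\le y_k\le H_k$ give

$$\sum_{k<n}\lambda_k(y_{k+1}-y_k)\le\lambda_{n-1}H_n+\sum_{k=1}^{n-1}(\lambda_{k-1}-\lambda_k)H_k=\frac{Z_n}2+\lambda_0H_0 .$$

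So the bracket in (8) is at most $Z_n+2\sqrt{H_0}+\lambda_0H_0$. The limiting law of the last two terms does not depend on $p$. By Lemma 3.1, $Z_n/\ell\to(1+\varepsilon)\sqrt{\pi/2}$ in probability. Hence $R\le(1+\varepsilon)^3\Lambda$ is likely. This proves Part 2 and the lower bound in Part 1.

For the upper bound, apply Lemma 3.1 with $\theta=1-\varepsilon$ and $\delta=\varepsilon$. Let $\mathcal G$ be the event that vertices $0,\dots,n$ exist, $H_n<H_0/p$ and $Z_n>c_0n$. Then $\limsup_N\mathbf P(\mathcal G^c)=O(p^c)$. Condition on the protected applicants and their scores. This determines whether $\mathcal G$ holds, and the other scores remain independent and uniform. The mechanism acts differently on $\mathcal G$ and on $\mathcal G^c$.

Suppose $\mathcal G$ holds, and take $K$ from Lemma 2.2. Cut the hull edge between vertices $k$ and $k+1$ into $s_k=\lfloor(1-\varepsilon)\sqrt{A_k/p}/K\rfloor$ equal pieces, ignoring the edge if $s_k=0$. Each piece is the diagonal of a rectangle of area at least $pK^2/(1-\varepsilon)^2$. On each edge, discard the lowest rectangle and move each of the others down by its own height. The resulting rectangles descend from left to right, and lie below the hull and above the level $H_0$.

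A rectangle of width $x$ and height $y$ corresponds to $(1-p)xN+o(N)$ unprotected positions and a score interval of length $y/(pN)$. Let $p<\varepsilon$. Apart from an event whose probability vanishes as $N\to\infty$, every rectangle thus gives a box of unprotected applicants with area at least $K^2$. Shortening the intervals produces a staircase with floor $h=H_0/(pN)$. For small $p$ it satisfies

$$B\ge\frac{(1-\varepsilon)Z_n}{2K\sqrt p}-2n\ge\frac{(1-2\varepsilon)Z_n}{2K\sqrt p},\qquad\frac hD\ge\frac{H_0}{H_n}\ge p .$$

In particular, $\min\{B,hB^2/D\}\ge c\ell^2$.

Every protected applicant lies on or above the hull, and so has a score at least $c_i$. By Lemma 2.2 and the note after it, an admissible mechanism holds the conditional probability of winning to at most

$$\frac{2\sqrt p}{(2-\varepsilon)(1-2\varepsilon)Z_n}+e^{-c\ell^2}.$$

On $\mathcal G$, the ratio $n/Z_n$ is bounded. By Lemma 3.1 and bounded convergence, $\mathcal G$ contributes at most $(1+O(\varepsilon)+o(1))/\Lambda$ to the probability of winning.

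Now suppose $\mathcal G$ fails. Let $F$ be the number of applicants who are better than every protected applicant, and let $L$ be the length of a longest chain among them. If $F\ge1$, the mechanism keeps the first $k$ members of such a chain, with $k$ uniform on $\{1,\dots,L\}$, and removes the rest of these $F$ applicants. As in Theorem 2.5, the employer wins with conditional probability at most $1/\max\{1,L\}$, given the scores and the protected set.

We bound the unconditional second moment of this quantity. Given $F=j$, the variable $L$ is distributed as $L_j$. By the theorem of Erdős and Szekeres [5], $L_jL_j'\ge j$, where $L_j'$ is the length of a longest worsening subsequence. By symmetry and F2, $\mathbf E(L_j')^2=O(j)$, so $\mathbf EL_j^{-2}=O(1/j)$. Also, $\mathbf P(F=j)=p(1-p)^j$ for $j<N$. It follows that

$$\limsup_{N\to\infty}\mathbf E\big[\max\{1,L\}^{-2}\big]=O\Big(\sum_{j\ge0}\frac{p(1-p)^j}{1+j}\Big)=O(p\ell).$$

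By the Cauchy–Schwarz inequality, $\mathcal G^c$ contributes $O(\sqrt{p^{1+c}\ell})=o(1/\Lambda)$ to the probability of winning. Letting $\varepsilon\to0$ completes the proof. ■

## 4. Conclusion

Under independent availability, the limiting probability of hiring the best available applicant is $1/e$, whatever fixed proportion of the applicants is missing. We have shown that this fails when availability may depend on both quality and position. Any unbounded number of removals, however small relative to $N$, drives the worst-case value to zero. In both models, an employer can come within any fixed factor greater than 1 of the asymptotic value by skipping an initial segment and guessing the index of the last candidate.

Three questions remain open. First, our results are asymptotic, and they do not give the value for a fixed $m$ or a fixed $p$. Second, in Model Two the employer's guarantee also applies to online mechanisms, but we have not determined the value against them. Third, Theorem 2.4 describes the worst that $m$ rivals with priority can do without reacting to the employer. It would be interesting to know how much better she fares at an equilibrium in which each rival pursues its own goal, as in the games of Ramsey [15], [17].

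## References

[1] Basu R., Ganguly S. and Hammond A. (2018) The competition of roughness and curvature in area-constrained polymer models. Comm. Math. Phys. **364**, 1121-1161. arXiv:1704.07360.

[2] Bradac D., Gupta A., Singla S. and Zuzic G. (2020) Robust algorithms for the secretary problem. Proc. ITCS 2020. arXiv:1911.07352.

[3] Bruss F. T. (1984) A unified approach to a class of best choice problems with an unknown number of options. Ann. Prob. **12**, 882-889.

[4] Bruss F. T. and Robertson J. B. (1991) 'Wald's lemma' for sums of order statistics of i.i.d. random variables. Adv. Appl. Prob. **23**, 612-623.

[5] Erdős P. and Szekeres G. (1935) A combinatorial problem in geometry. Compositio Math. **2**, 463-470.

[6] Gilbert J. P. and Mosteller F. (1966) Recognizing the maximum of a sequence. J. Amer. Stat. Assoc. **61**, 35-73.

[7] Gnedin A. V. (1999) Sequential selection of an increasing subsequence from a sample of random size. J. Appl. Prob. **36**, 1074-1085.

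[8] Groeneboom P. (1988) Limit theorems for convex hulls. Probab. Theory Related Fields **79**, 327-368.

[9] Groeneboom P. (2012) Convex hulls of uniform samples from a convex polygon. Adv. Appl. Prob. **44**, 330-342.

[10] Gupta A. and Singla S. (2020) Random-order models. In Roughgarden T. (Ed.) *Beyond the Worst-Case Analysis of Algorithms*, Cambridge University Press. arXiv:2002.12159.

[11] Karlin A. and Lei E. (2015) On a competitive secretary problem. Proc. AAAI 2015.

[12] Kesselheim T., Kleinberg R. and Niazadeh R. (2015) Secretary problems with non-uniform arrival order. Proc. STOC 2015. arXiv:1502.02155.

[13] Logan B. F. and Shepp L. A. (1977) A variational problem for random Young tableaux. Adv. Math. **26**, 206-222.

[14] Nagaev A. V. (1995) Some properties of convex hulls generated by homogeneous Poisson point processes in an unbounded convex domain. Ann. Inst. Statist. Math. **47**, 21-29.

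[15] Ramsey D. M. (2007) A model of a 2-player stopping game with priority and asynchronous observation. Math. Meth. Oper. Res. **66**(1), 149-164.

[16] Ramsey D. M. (2016) A secretary problem with missing observations. Mathematica Applicanda **44**(1), 149-165.

[17] Ramsey D. M. (2024) A Stackelberg game based on the secretary problem: optimal response is history dependent. arXiv:2409.04153.

[18] Samuels S. M. and Steele J. M. (1981) Optimal sequential selection of a monotone sequence from a random sample. Ann. Prob. **9**, 937-947.

[19] Smith M. H. (1975) A secretary problem with uncertain employment. J. Appl. Prob. **12**(3), 620-624.

[20] Talagrand M. (1995) Concentration of measure and isoperimetric inequalities in product spaces. Publ. Math. IHÉS **81**, 73-205.

[21] Tamaki M. (1991) A secretary problem with uncertain employment and best choice of available candidates. Oper. Res. **39**(2), 274-284.

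[22] Tamaki M. (1994) A generalized secretary problem with uncertain employment. RIMS Kôkyûroku **864**.

[23] Tamaki M. (2009) Optimal choice of the best available applicant in full-information models. J. Appl. Prob. **46**(4), 1086-1099.

[24] Vershik A. M. and Kerov S. V. (1977) Asymptotics of the Plancherel measure of the symmetric group and the limiting form of Young tableaux. Soviet Math. Dokl. **18**, 527-531.
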